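\documentclass{amsart}
\usepackage{amssymb,bbm}
\usepackage{hyperref}

\title[Quasi-Stationary Detection in Geometric Block Models]{The $n^{-1/4}$ Threshold for Quasi-Stationary Community Detection in Geometric Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\Ind}[1]{\mathbbm{1}_{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
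\theoremstyle{definition}
\newtheorem{definition}{Definition}
\begin{document}

\begin{abstract}
The quasi-stationary classifier of Fraiman and Nisenzon compares two random walks, each conditioned to avoid the revealed nodes of one community. Its guarantees concern the stochastic block model, on which random walks mix rapidly. We ask how much geometry the method can tolerate. Place $n$ nodes on the $D$-dimensional unit torus, keep only the block model edges of length at most $r$, and reveal a constant fraction of the labels. Assume that the average degree is at least a large multiple of $\log n$ and that $nr^D$ exceeds a fixed power of $\log n$. For $D\le3$ we prove that the classifier is consistent if and only if $nr^4\to\infty$. The threshold depends on neither the dimension nor the degree. Above it, every label is recovered with high probability. When $nr^4\to0$, both quasi-stationary distributions localize and the error rate tends to $1/2$, while the error rate of the mixed estimator, designed to be optimal in the block model, tends to $1$. Conditioning on survival over a suitable finite horizon restores exact recovery.
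\end{abstract}

\maketitle

\section{Introduction}
In semi-supervised community detection one sees a graph and the communities of some of its nodes, and must infer the communities of the others. Fraiman and Nisenzon~\cite{FN} proposed doing this with quasi-stationary distributions (QSDs). Kill a random walk on the revealed nodes of one community, and condition it to survive for a long time. Its limiting law, a Perron eigenvector of the killed transition matrix~\cite{DS}, leans toward the other community. Each community gives one such law, and a node is classified by comparing the two.

The analysis in~\cite{FN} takes place in the stochastic block model (SBM), where the walk has a spectral gap of constant order. Spatial networks and similarity graphs of low-dimensional data have no such gap. This is harmless for a local rule, such as a vote among revealed neighbors. A QSD, however, is a global object. A walk that must survive forever will travel any distance to reach a region with slightly fewer revealed nodes, and a classifier that compares two QSDs needs both of them to resist this pull.

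In this paper, we ask how slowly the graph may mix before the classifier breaks down. We give the nodes hidden positions on a torus of dimension $D$ and allow only edges of length at most $r$. The choice $r=1/2$ gives the SBM, and in general the walk needs about $r^{-2}$ steps to cross the torus. For $D\le3$ the breakdown occurs at $r\asymp n^{-1/4}$, when the crossing time is $\sqrt n$. The exponent has a simple explanation. The killing rates in two halves of the torus differ by a sampling error of order $n^{-1/2}$, and the walk notices this difference once it spends $\sqrt n$ steps in one half.

\subsection{Related results}
The closest work is~\cite{FN}, which bounds the error rate of the QSD estimator in the SBM with logarithmic degrees, and introduces a mixed estimator in order to attain the minimax exponent. Its eigenvector analysis compares a perturbation of norm $d^{-1/2}$, where $d$ is the average degree, with the spectral gap. In our model the gap is of order $r^2$, so this comparison requires $dr^4\gg1$. At logarithmic degree it stops at $r\approx(\log n)^{-1/4}$.

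Block models with geometry were studied by Abbe, Baccelli, and Sankararaman~\cite{ABS}. With observed positions, exact recovery thresholds were obtained by Gaudio, Niu, and Wei~\cite{GNW} and by Gaudio and Jin~\cite{GJ}. With hidden positions, Avrachenkov, Bobu, and Dreveton~\cite{ABD} showed that spectral clustering may have to look past the second eigenvector, which can describe the geometry instead of the communities. That obstruction is visible in the expected operator. Ours is not, since the mean-field QSDs classify correctly for every $r$.

Localization of a walk conditioned to avoid random obstacles is classical. See Sznitman~\cite{Sz}, and Ding and Xu~\cite{DX} for localization in a single ball on $\mathbb Z^D$. Our large degrees correspond to weak disorder. In that regime Merkl and W\"uthrich~\cite{MW} and Biskup, Fukushima, and K\"onig~\cite{BFK} studied the low eigenvalues, and the former found dimension four to be critical. The scaling $nr^4\asymp1$ is the one associated with the white noise Anderson Hamiltonian~\cite{CGP,La}, whose ground state in dimension one localizes in large volume~\cite{DL}. The explanation of the exponent given above is an instance of the Imry--Ma argument~\cite{IM}. We know of no earlier result on the QSD classifier in a geometric model.

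\subsection{Our contributions}
We prove exact recovery when $nr^4\to\infty$, inconsistency when $nr^4\asymp1$, and error rate $1/2$ when $nr^4\to0$. For $D\le3$ no logarithmic factor separates these regimes. For $D\ge5$ the classifier succeeds at every radius compatible with our degree assumption.

For the positive result we never expand around the mean-field operator. Instead we use induction on the time horizon. Nearly constant survival probabilities give heat kernel bounds. These show that no single node has much influence on survival, and concentration then makes the survival probabilities nearly constant over twice the horizon.

For the negative result localization is not enough, because the classifier could still work by comparing the tails of the two QSDs. We show that the logarithm of their ratio is unbounded at a typical node, by hiding a few labels near the peak of one of them.

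Several tools are borrowed. We use Nash's method~\cite{Na}, Moser's logarithmic estimate~\cite{Mo}, Carne's identity~\cite{Ca}, and Grigor'yan's passage from diagonal to weighted bounds~\cite{Gr}. Our concentration lemma combines the entropy method~\cite{BLM} with one-sided certificates in the style of Talagrand~\cite{Ta}. The negative result adapts the Sperner-type argument used for Bernoulli potentials by Bourgain and Kenig~\cite{BK}, with a small change of law as in Chatterjee~\cite{Ch}.

Section~\ref{sec:main} states the theorems and derives them from lemmas, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:disc} lists what remains open.

\section{Main Results}\label{sec:main}
\subsection{Setup and Notation}
Fix a dimension $D\ge1$, numbers $a>b>0$, and $\delta\in(0,1)$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on these unless stated otherwise. Throughout, $n$ is even and large.

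\begin{definition}[Partially labeled geometric block model]
Let $\sigma:\V=[n]\to\{\pm1\}$ define two communities $\C_\pm$ of size $n/2$. Let $r\in(0,1/2]$ and $p,q\in(0,1]$ depend on $n$, with $p/q=a/b$. The nodes receive independent uniform positions $x_v\in(\mathbb R/\mathbb Z)^D$. Pairs with $\norm{x_u-x_v}_\infty\le r$ are joined independently, with probability $p$ if $\sigma(u)=\sigma(v)$ and $q$ otherwise. Each node is revealed independently with probability $\delta$. The revealed and unrevealed parts of $\C_i$ are $\R_i$ and $\U_i$, and $\U=\U_+\cup\U_-$.
\end{definition}

We write $A$ for the adjacency matrix, $d(u)$ for the degree of $u$, and $P(u,v)=A(u,v)/d(u)$. We also set
\[
m=nr^D,\qquad d=n(2r)^D\,\frac{p+q}2,\qquad |u-v|=\frac{\norm{x_u-x_v}_\infty}r .
\]
Distances are measured in these units unless stated otherwise, so edges have length at most one.

\begin{definition}[Estimators of~\cite{FN}]
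Let $P_i$ be the restriction of $P$ to $\V\setminus\R_i$. The QSD $\mu_i$ is its principal left eigenvector, normalized to have sum one. The QSD, voting, and mixed scores of $u\in\U$ are
\[
Q(u)=\mu_-(u)-\mu_+(u),\qquad S(u)=\sum_{v\in\R_+}A(u,v)-\sum_{v\in\R_-}A(u,v),
\]
and $M(u)=w_nQ(u)-S(u)$. Their signs are the estimators $\hat\sigma_Q,\hat\sigma_S,\hat\sigma_M$. The error rate $\err(\hat\sigma)$ is the fraction of $\U$ on which $\hat\sigma\ne\sigma$.
\end{definition}

In~\cite{FN} the weight $w_n$ is a particular constant times $nd$. We allow any $w_n$ for which $w_n/(nd)$ is bounded. If $P_i$ is undefined or reducible, its eigenvectors are replaced by any fixed choice depending only on the graph and $\R_i$.

By symmetry it is enough to analyze the walk killed on $\R_+$. Let $W=\V\setminus\R_+$, let $\lambda$ be the principal eigenvalue of $P_+$, and put $K=P_+/\lambda$. Let $f$ be the positive solution of $Kf=f$ with $\max f=1$, and call its first maximizer the \emph{peak}. Reversibility gives $\mu_+(u)\propto d(u)f(u)$. Both $P$ and $K$ are self-adjoint with norm one for
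\[
\ip{g,g'}=\sum_u\frac{d(u)}d\,g(u)g'(u),\qquad \norm g^2=\ip{g,g}.
\]
Functions on $W$ are extended by zero, and $\norm g_1=\sum_u|g(u)|$.

Divide the torus into $L^D$ equal \emph{cells}, where $L=\lceil2/r\rceil$. Points in the same or adjacent cells are within distance one. For a union $B$ of cells, let $\psi_B$ be the average of $\psi$ over the nodes of $W$ in $B$, and let
\[
\cE_B(\psi)=\frac1d\sum_{\text{edges }uv\text{ in }W\cap B}(\psi(u)-\psi(v))^2 .
\]
We omit $B$ when it is the whole torus.

\begin{definition}[Regularity]
Fix a sufficiently small $\eps>0$. The event $\cG$ requires the following.
\begin{itemize}
\item[(G1)] The number of nodes of each of $\R_+,\R_-,\U_+,\U_-$ in each cell is within a factor $1\pm\eps$ of its expectation.
\item[(G2)] So is the number of neighbors of each node in each of these four sets.
\item[(G3)] For every cube $B$ of $j^D$ cells, $1\le j\le L$, and every $\psi$,
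\[
\sum_{u\in W\cap B}(\psi(u)-\psi_B)^2\le Cj^2\cE_B(\psi).
\]
\end{itemize}
\end{definition}

Constants depend on $\eps$ only if they carry it as a subscript. On $\cG$ the graph on $W$ is connected, $d(u)\asymp d$, and $\lambda\asymp1$.

\begin{definition}[Flatness]
A function $g\ge0$ on $W$ is \emph{$\Delta$-flat} if $g(u)\le e^\Delta g(v)$ whenever $\sigma(u)=\sigma(v)$. A time $t$ is \emph{$\Delta$-flat} if $K^t\Ind{\C_+}$ and $K^t\Ind{\C_-}$ are. With $\kappa$ the constant of Lemma~\ref{lem:double}, let $\cF_T$ be the event that $\cG$ holds and some function $h$ on $W$ satisfies
\[
\kappa^{-1}\le h\le\kappa,\qquad |Kh-h|\le\kappa/T .
\]
\end{definition}

Our bounds are expressed through
\[
\beta(t)=\frac1{dt^3}+\frac1{mt^{D/2}}+\frac1n,\qquad V(T)=\sum_{t=1}^Tt\beta(t).
\]
We call $T$ \emph{diffusive} if $r^2T\le1/100$ and $dT^3\ge mT^{D/2}$. In that case $\beta(T)\le3/(mT^{D/2})$. For $D\le3$ we also use
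\[
\nu(T)=\frac{T^{2-D/2}}m+\frac{T^2}n,\qquad \xi=m^{1/(4-D)},\qquad \Lambda=\frac1{r\xi}=(nr^4)^{-1/(4-D)} .
\]
Then $V(T)\le C(1/d+\nu(T))$. One should think of $\xi$ as the length at which the disorder starts to matter, and of $\Lambda$ as the side of the torus in units of $\xi$.

\subsection{Exact recovery above the threshold}
As in~\cite{FN}, let $\rho>1$ be the positive root of $b\rho^2-a\delta\rho-b(1-\delta)=0$. The mean-field QSD is
\[
\bar\mu_i=\frac{2}{n(1-\delta+\rho)}\left(\Ind{\U_i}+\rho\Ind{\C_{-i}}\right).
\]

\begin{theorem}\label{th:above}
Suppose that $nr^4\to\infty$, and if $D=4$ that $nr^4/\log^2n\to\infty$. For every $\eps>0$ there is $C_\eps$ such that, if $d\ge C_\eps\log n$, then with probability tending to one
\[
|\mu_i(u)/\bar\mu_i(u)-1|\le\eps\qquad\text{for $i=\pm$ and all }u\notin\R_i .
\]
In particular, there is $C_0$ such that $d\ge C_0\log n$ implies $\Prob{\err(\hat\sigma_Q)=0}\to1$.
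\end{theorem}

For $D\ge5$ the condition on $r$ follows from the condition on $d$. From now on $C_0$ denotes a sufficiently large constant.

\begin{proof}
It suffices to obtain relative error $O(\eps)$ for small $\eps$. We first choose a power of two $T$ with $r^2T\to\infty$ and $T^3\ge n$ such that, with probability tending to one, $\cF_T$ holds and $T$ is $2\eps$-flat. For $D\le3$, any such $T=o(\sqrt n)$ works by Lemma~\ref{lem:sharp}, because $m\ge n^{1/4}$, $\Lambda\to0$, and $\nu(T)\le2T^2/n$. For $D\ge4$, take $T\asymp\sqrt n/\log n$. Then $V(T)\le C/d+o(1/\log n)$, and Lemma~\ref{lem:uniform} applies. In both cases $\beta(T/2)\le C/n$.

By \eqref{eq:form} and (G3) with $j=L$, every $g$ with $\sum_u g(u)/h(u)=0$ satisfies $\ip{g,(I-K)g}\ge(cr^2-C/T)\norm g^2$. So all eigenvalues of $K$ but the first lie in $[-1,1-cr^2]$. Let $g=(\one+K\one)/2$, and let $g^\perp$ be its component orthogonal to $f$. By Lemma~\ref{lem:heat},
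\[
\norm{K^Tg^\perp}_\infty\le Cn^{-1/2}\norm{K^{T/2}g^\perp}\le C\max_{-1\le x\le1-cr^2}|x|^{T/2}(1+x)=o(1).
\]
By (G2), $g$ is $O(\eps)$-flat. Hence $K^Tg$ is $O(\eps)$-flat, and it is bounded below by Lemma~\ref{lem:heat}. Since $K^Tg-K^Tg^\perp$ is a multiple of $f$, the function $f$ is $O(\eps)$-flat.

Fix $u_\pm\in\U_\pm$ and write $x(g)=g(u_-)/g(u_+)$. For any positive $O(\eps)$-flat $g$, (G2) gives
\begin{equation}\label{eq:ratio}
x(Kg)=(1+O(\eps))\,\varphi(x(g)),\qquad \varphi(x)=\frac{b(1-\delta)+ax}{a(1-\delta)+bx}.
\end{equation}
The function $\varphi$ takes values in $[b/a,a/b]$, the derivative of $\varphi(x)/x$ is negative, and $\varphi(\rho)=\rho$. Therefore $x(f)=\rho+O(\eps)$. Normalizing with (G1) and (G2) gives $\mu_+=(1+O(\eps))\bar\mu_+$, and likewise for $\mu_-$. As $\rho>1$, we get $\sigma Q>0$ on $\U$ when $\eps$ is small.
\end{proof}

\subsection{Failure below and at the threshold}

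\begin{theorem}\label{th:below}
Let $D\le3$, $d\ge C_0\log n$, $m\ge(\log n)^{75}$, and $nr^4\to0$. With probability tending to one, each $\mu_i$ puts mass $1-o(1)$ on a ball containing $o(n)$ nodes. Moreover, in probability,
\[
\err(\hat\sigma_S)\to0,\qquad \err(\hat\sigma_Q)\to\tfrac12,\qquad \err(\hat\sigma_M)\to1 .
\]
\end{theorem}

\begin{proof}
Put $H=\log\Lambda$, so that $H\to\infty$, $H\le\log n$, and $\xi\ge H^{25}$. Choose a power of two $T$, and numbers $s,\eta$, by
\begin{equation}\label{eq:param}
\tfrac12\xi^2H^{-16}<T\le\xi^2H^{-16},\qquad s=\xi H^{10},\qquad \eta=\xi^{-2}H^{-17}.
\end{equation}
Since $m\xi^D=\xi^4$, we have
\begin{equation}\label{eq:vol}
n=\xi^4\Lambda^D,\qquad c\,\xi^4H^{-24}\le mT^{D/2}\le\xi^4 .
\end{equation}
Thus $T$ is diffusive and $\nu(T)\le2H^{-8}$. Lemma~\ref{lem:sharp} gives
\begin{equation}\label{eq:FT}
\Prob{\cF_T^c}=O(\Lambda^{-10}).
\end{equation}
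On $\cF_T$, the Harnack inequality of Lemma~\ref{lem:harnack} gives $f\ge c$ within distance $\sqrt T$ of the peak. So $n\Lambda^{-4}\le\norm f_1\le n$, and
\begin{equation}\label{eq:mu}
cf(u)\le n\mu_+(u)\le C\Lambda^4f(u).
\end{equation}

By Lemma~\ref{lem:anti}, with probability tending to one $f<\Lambda^{-5}$ outside the ball of radius $5s$ around the peak. There $\mu_+\le C/(n\Lambda)$. Any ball of radius at most $\xi H^{45}$ contains $o(n)$ nodes by (G1), so localization follows. By (G2), $\sigma S\ge cd$ on $\U$, which proves the claim for $\hat\sigma_S$. Outside the balls for $\mu_+$ and $\mu_-$ we have $|w_nQ|=o(d)$, and hence $\hat\sigma_M=-\sigma$.

Call $u\in\U$ \emph{undecided} if $|\log(\mu_+(u)/\mu_-(u))|\le H$. By Lemma~\ref{lem:anti} and Markov's inequality, the fraction of undecided nodes tends to zero in probability. By Lemma~\ref{lem:harnack} for both walks, $\log(\mu_+/\mu_-)$ varies by at most $C$ over the unrevealed nodes of a cell. So $\hat\sigma_Q$ is constant on every cell that contains a decided node, and the other cells contain $o(n)$ unrevealed nodes in total. Since $m/\log n\to\infty$, Chernoff's bound shows that with probability tending to one the unrevealed nodes of every cell are split between the communities in proportions $1/2+o(1)$. Hence $\err(\hat\sigma_Q)\to1/2$.
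\end{proof}

\begin{theorem}\label{th:critical}
Let $D\le3$ and $d\ge C_0\log n$. If $nr^4$ has a limit in $(0,\infty)$, then
\[
\liminf_{n\to\infty}\Prob{\err(\hat\sigma_Q)\ge1/10}>0 .
\]
\end{theorem}

\begin{proof}
Here constants may depend on the limit. Take a power of two $T\asymp r^{-2}\asymp\sqrt n$ with $r^2T$ small enough. Then $T$ is diffusive, $\beta(T)\le C/n$, and by Lemma~\ref{lem:sharp} the event $\cF_T$ holds for both walks with probability at least $0.9$. We work on this event. By Lemma~\ref{lem:harnack}, $f\asymp1$ and $n\mu_-\asymp1$.

Let $B$ be the half of the torus with first coordinate in $[0,1/2]$, and let $k$ be a large fixed number. Constants do not depend on $k$. Using a monotone coupling, raise the probability of revealing a node of $\C_+\cap B$ to $\delta+k/\sqrt n$. Primes refer to the modified configuration, and $F=\R_+'\setminus\R_+$. The likelihood ratio has second moment at most $e^{Ck^2}$, so every event $\cB$ satisfies
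\begin{equation}\label{eq:contig}
\mathbb P'(\cB)^2\le e^{Ck^2}\,\mathbb P(\cB).
\end{equation}
In particular, the modified configuration is in $\cG$ with probability tending to one. Note that $\mu_-'=\mu_-$. Rescale $f'$ so that $\norm{f'}_1=n$.

Let $\zeta(u)$ be the unscaled distance from $x_u$ to $B$, which changes by at most $r$ along an edge. The function $f\zeta$ vanishes on $F$ and $\norm{f\zeta}^2\ge cn$. So \eqref{eq:gs}, with $f$ in place of $h$, gives $\lambda'\ge\lambda-Cr^2$. By Lemma~\ref{lem:heat},
\[
f'\le(\lambda/\lambda')^TK^Tf'\le C .
\]
On $W$ we have $P_+f'=\lambda'f'+\Ind FPf'$. Pairing with $f$ gives
\[
\sum_{v\in F}Pf'(v)\le C(\lambda-\lambda')\ip{f,f'}\le C\sqrt n .
\]

Given the modified configuration, the nodes of $\R_+'\cap B$ belong to $F$ independently, with probability between $k/\sqrt n$ and $Ck/\sqrt n$. When $f'\le C$, the last sum has conditional variance at most $Ck\sqrt n$. By Chebyshev's inequality, outside an event of probability $o(1)$,
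\[
\sum_{v\in\R_+'\cap B}Pf'(v)\le Cn/k .
\]
Each node with first coordinate in $[r,1/2-r]$ has at least $cd$ neighbors in $\R_+'\cap B$. So this slab has $\mu_+'$-mass at most $C/k$, and at most $Cn/k$ of its unrevealed nodes satisfy $\mu_+'\ge\mu_-$. The slab contains at least $|\U'|/5$ nodes of $\U_-$. For large $k$, at least half of them are misclassified. Thus $\mathbb P'(\err(\hat\sigma_Q)\ge1/10)\ge1/2$, and \eqref{eq:contig} completes the proof.
\end{proof}

Passing to subsequences, we obtain the answer to our question.

\begin{corollary}
Let $D\le3$, $d\ge C_0\log n$, and $nr^D\ge(\log n)^{75}$. Then $\err(\hat\sigma_Q)\to0$ in probability if and only if $nr^4\to\infty$.
\end{corollary}

\subsection{Performance with a finite horizon}
Start the walk from the degree-proportional law, and let $\mu_{i,t}$ be its law at time $t$ given that it has not yet visited $\R_i$. These are the iterates of the power method for $\mu_i$. They classify correctly for a long time, even when their limit does not.

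\begin{theorem}\label{th:finite}
There is $c_0>0$ such that the following holds for $D\le3$ and any $r$. If $d\ge C_0\log n$, and $t=t_n\ge1$ satisfies $\nu(t)\le c_0/\log n$, then with probability tending to one the sign of $\mu_{-,t}-\mu_{+,t}$ equals $\sigma$ on all of $\U$.
\end{theorem}

\begin{proof}
Fix a small $\eps$. By Lemma~\ref{lem:uniform}, with probability tending to one $\cG$ holds and all times up to $t$ are $\eps$-flat. The map $\varphi$ is increasing and $\varphi(1)>1$, so induction in \eqref{eq:ratio} gives $x(K^j\one)\ge(1+\varphi(1))/2$ for $1\le j\le t$. Since $\mu_{+,t}(u)\propto d(u)K^t\one(u)$, the function $\frac{n(2-\delta)}2\mu_{+,t}$ is below one on $\U_+$ and above one on $\U_-$. The reverse holds for $\mu_{-,t}$.
\end{proof}

\section{Proofs}\label{sec:proofs}
Throughout this section $d\ge C_\eps\log n$, with $C_\eps$ sufficiently large.

\subsection{Local regularity}

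\begin{lemma}\label{lem:regular}
$\Prob{\cG}\ge1-n^{-20}$.
\end{lemma}

\begin{proof}
The counts in (G1) and (G2) are binomial with means at least $cd$, so Chernoff's bound applies. Condition on positions and labels satisfying (G1). Let $X$ be the set of nodes of $W$ in one cell or in two adjacent cells. The Laplacian of the graph on $X$ is a sum of independent positive semidefinite matrices of norm at most two. On vectors of sum zero, its expectation has least eigenvalue at least $q|X|\ge cd$. By the matrix Chernoff bound~\cite[Theorem 1.1]{Tr}, its least eigenvalue on that subspace is at least $q|X|/2$, except with probability $|X|e^{-q|X|/16}$.

A union bound gives $\sum_{u\in X}(\psi(u)-\psi_X)^2\le C\cE_X(\psi)$ for all such $X$ and all $\psi$. This controls both the variance within a cell and $m$ times the squared difference of adjacent cell averages. The Poincar\'e inequality on the grid $\{1,\dots,j\}^D$, applied to the cell averages, now gives (G3).
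\end{proof}

\begin{lemma}\label{lem:double}
There is a constant $\kappa$ for which $\cF_1=\cG$ and the following holds. On $\cG$, if for some $t_0\ge0$ the three functions
\[
K^{t_0}\one,\qquad K^{t_0+2T}\one,\qquad \frac1{2T}\sum_{t=0}^{2T-1}K^{t_0+t}\one
\]
are $1$-flat, then $\cF_{2T}$ holds.
\end{lemma}

\begin{proof}
Every node has a constant fraction of its neighbors in each of $\U_+$ and $\C_-$. Hence a $1$-flat $g$ satisfies $\kappa^{-1}\max g\le P_+g\le\max g$ for a constant $\kappa$. If also $\ip{f,g}=\ip{f,\one}$, then $\min Kg\le1\le\max Kg$, and so $\kappa^{-1}\le Kg\le\kappa$. Taking $g=\one$ shows that $h=\one$ witnesses $\cF_1$. The same bound applies to the three functions above. Let $h$ be the image of the third under $K$. Then $Kh-h=(K^{t_0+2T+1}\one-K^{t_0+1}\one)/(2T)$, so $h$ witnesses $\cF_{2T}$.
\end{proof}

\subsection{Heat kernel bounds}
For any $h>0$ and any $\psi$, expanding the square gives the ground state identity
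\begin{equation}\label{eq:gs}
\begin{split}
\ip{h\psi,(I-K)(h\psi)}&=\frac1{\lambda d}\sum_{\text{edges }uv\text{ in }W}h(u)h(v)(\psi(u)-\psi(v))^2\\
&\qquad+\ip{h\psi^2,h-Kh}.
\end{split}
\end{equation}
On $\cF_T$ it follows that
\begin{equation}\label{eq:form}
\ip{g,(I-K)g}\ge c\,\cE(g/h)-\frac CT\norm g^2 .
\end{equation}
We will use without comment that $K^t(u,v)\asymp K^t(v,u)$ on $\cG$.

\begin{lemma}\label{lem:heat}
On $\cF_T$, for $1\le t\le4T$, $i=\pm$, and $u,v\in W$,
\[
c\le K^t\Ind{\C_i}\le K^t\one\le C,\qquad \sum_wK^t(u,w)^2\le C\beta(t),\qquad K^t(u,v)\le C\beta(t).
\]
\end{lemma}

\begin{proof}
We have $\max\{c,1-\kappa^2/T\}h\le Kh\le(1+\kappa^2/T)h$, so $e^{-C/T}h\le Kh\le e^{C/T}h$. Since $K\Ind{\C_i}\asymp h$, the first claim follows.

Let $g_0=K\Ind{\{u\}}$, $g_s=e^{-s(I-K)}g_0$, and $y(s)=\norm{g_s}^2$, for $0\le s\le2T$. Then $y(0)\le C/d$. Also $\ip{g_s,h}\le e^{Cs/T}\ip{g_0,h}$, so $\norm{g_s}_1\le C$. Cover the torus with cubes of $j^D$ cells, with bounded overlap. Applying (G3) in each cube gives
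\[
y\le Cj^2\cE(g_s/h)+\frac{C_1}{mj^D},\qquad 1\le j\le L .
\]
If $y\ge2C_1/n$, there is a least $j\le L$ for which the last term is at most $y/2$. This choice gives $\cE(g_s/h)\ge cy\min\{1,(my)^{2/D}\}$. By \eqref{eq:form}, the function $z(s)=e^{-Cs/T}y(s)\asymp y(s)$ therefore satisfies
\[
z'\le-cz\min\{1,(mz)^{2/D}\}\qquad\text{whenever }z\ge2C_1/n .
\]
Put $Y(s)=C_2\beta(s+s_0)$. Then $|Y'|/Y\le(3+D)/(s+s_0)$ and $(mY)^{2/D}\ge C_2^{2/D}/(s+s_0)$. Choose $s_0$ large and then $C_2$ large. We get $Y(0)>z(0)$, and $z'<Y'$ at any time when $z=Y$. Hence $z\le Y$, and $y(s)\le C\beta(s+1)$.

For an integer $0\le t<4T$ we have $y(t/2)=\E\ip{g_0,K^Ng_0}$, where $N$ is Poisson with mean $t$. All the terms $\ip{g_0,K^jg_0}$ are nonnegative, and those with $j$ even are nonincreasing. With probability at least $c$, the variable $N$ is even and at most $2t$. So $\norm{K^tg_0}^2\le C\beta(t+1)$, which is the second claim. The third follows by Cauchy--Schwarz when $t\ge2$, and is immediate when $t=1$.
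\end{proof}

\begin{lemma}\label{lem:tails}
On $\cF_T$, for each fixed $k>0$, all $1\le t\le T$, and all $u\in W$,
\begin{equation}\label{eq:weighted}
\sum_vK^t(u,v)^2e^{2k|u-v|/\sqrt t}\le C_k\beta(t).
\end{equation}
If $T$ is diffusive, then also
\begin{equation}\label{eq:moment}
\sum_vK^t(u,v)e^{k|u-v|/\sqrt T}\le C_k .
\end{equation}
\end{lemma}

\begin{proof}
Write $\varrho(v)=|u-v|$. Carne's identity~\cite{Ca} is the polynomial identity $x^t=\E\,\mathsf T_{|\Sigma_t|}(x)$, where $\mathsf T_j$ is the $j$th Chebyshev polynomial and $\Sigma_t$ is a sum of $t$ independent random signs. The operator $\mathsf T_j(K)$ has norm at most one. For $j\ge1$ it is block tridiagonal with respect to the layers $\{ij\le\varrho<(i+1)j\}$. So conjugating it by $e^{\theta\varrho}$, with $\theta\ge0$, gives an operator of norm at most $3e^{2\theta j}$. Averaging,
\[
\norm{e^{\theta\varrho}K^te^{-\theta\varrho}}\le6e^{2\theta^2t}.
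\]
Let $a_t=\|e^{k\varrho/\sqrt t}K^t\Ind{\{u\}}\|^2/\beta(t)$. For $t\ge2$ and $t'=\lfloor t/2\rfloor$, the last bound gives $\|e^{k\varrho/\sqrt{t'}}K^t\Ind{\{u\}}\|^2\le C_ka_{t'}\beta(t)$. Interpolate with the unweighted bound of Lemma~\ref{lem:heat}, using H\"older's inequality with weight $\sqrt{t'/t}$. This gives $a_t\le C_k\max\{1,a_{t'}\}^{1/\sqrt2}$. Since $a_1\le C_k$, the sequence is bounded, which is \eqref{eq:weighted}.

In \eqref{eq:moment}, the terms with $\varrho\le\sqrt T$ are handled by Lemma~\ref{lem:heat}. By (G1), $\sum_ve^{-2\varrho(v)/\sqrt t}\le Cmt^{D/2}$. So Cauchy--Schwarz and \eqref{eq:weighted}, with $k+2$ in place of $k$, bound the other terms by
\[
C_k\big(\beta(t)mt^{D/2}\big)^{1/2}e^{-\sqrt{T/t}}.
\]
This is bounded because $\beta(t)mt^{D/2}\le(T/t)^3\beta(T)mT^{D/2}\le3(T/t)^3$.
\end{proof}

\subsection{Concentration of survival probabilities}
We control the influence of a node only on a good event. The next lemma does not charge for the complement of that event, so failure probabilities will simply add over the scales of the induction.

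\begin{lemma}\label{lem:entropy}
Let $\omega=(\omega_w)$ have finitely many independent coordinates, let $G$ be a bounded function of $\omega$, let $\Omega$ be a nonempty event, and let $V>0$ and $k\ge1$. Suppose that for each $\omega\in\Omega$ there are bounded functions $\alpha_w^\omega\ge0$, with $\alpha_w^\omega(\omega_w)=0$, such that
\[
G(\omega')\ge G(\omega)-\sum_w\alpha^\omega_w(\omega'_w)\ \text{ for all }\omega',\qquad
\sum_w\E\left[(\alpha_w^\omega)^2e^{\alpha_w^\omega/V}\right]\le kV .
\]
Here the expectation is over the argument of $\alpha_w^\omega$, and all data are jointly Borel. Then there is a number $G_0$ with $\Prob{\Omega,\ |G-G_0|>s}\le2e^{-s^2/(4kV)}$ for $0<s\le1$.
\end{lemma}

\begin{proof}
Define $\tilde G(\omega')=\sup_{\omega\in\Omega}\{G(\omega)-\sum_w\alpha_w^\omega(\omega_w')\}$. This function is bounded and universally measurable, and it equals $G$ on $\Omega$. Let $\Delta_w$ be the positive part of the decrease in $\tilde G$ when $\omega_w'$ is replaced by an independent copy $\omega_w''$. If $\omega$ attains the supremum at $\omega'$, then $\Delta_w\le\alpha_w^\omega(\omega_w'')$, because $\alpha_w^\omega\ge0$. Using near-maximizers in general, we get $\sum_w\E''[\Delta_w^2e^{\Delta_w/V}]\le kV$ at every $\omega'$.

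Entropy is subadditive over coordinates, and in each coordinate the entropy of $e^{y\tilde G}$ is at most its covariance with $y\tilde G$; see~\cite[Chapters 4 and 6]{BLM}. Writing this covariance with an independent copy gives, for $|y|\le1/V$,
\[
\operatorname{Ent}(e^{y\tilde G})\le y^2\,\E\Big[e^{y\tilde G}\sum_w\Delta_w^2e^{|y|\Delta_w}\Big]\le kVy^2\,\E e^{y\tilde G}.
\]
That is, the derivative of $y^{-1}\log\E e^{y\tilde G}$ is at most $kV$. Hence $\log\E e^{y(\tilde G-\E\tilde G)}\le kVy^2$. Take $G_0=\E\tilde G$ and $y=\pm s/(2kV)$.
\end{proof}

\begin{lemma}\label{lem:survival}
Suppose that $\Prob{\cF_T^c}\le(1-\delta)/4$. There are deterministic numbers $z(t,i,\pm)>0$ such that for every node $u$, $1\le t\le2T$, $i=\pm$, and $0<s<1/2$,
\[
\Prob{\cF_T,\ u\in W,\ \left|\log\frac{P_+^t\Ind{\C_i}(u)}{z(t,i,\sigma(u))}\right|>s}\le Ce^{-cs^2/V(T)} .
\]
\end{lemma}

\begin{proof}
Write $V=V(T)\ge1/d$. We may assume that $V$ is below a small constant, since otherwise the claim is trivial.

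\emph{Independent coordinates.} Let $\omega_v$ consist of $x_v$, the indicator that $v$ is revealed, and independent uniform variables $(U_{vw})_{w\ne v}$ on $[0,1]$. Join two nodes $v,w$ within distance one if $U_{vw}+U_{wv}$ modulo one is at most $p$ or $q$, as appropriate. This realizes the model, and adjacency is a function $A(\omega_v,\omega_w)$.

Condition on a value of $\omega_u$ for which $u\in W$. The conditional law of the graph, of $W$, and of the positions relative to $x_u$ does not depend on this value. Let $Z=P_+^t\Ind{\C_i}(u)$, with $Z=0$ if $u$ is isolated, and let $z$ be its smallest conditional median. By exchangeability, $z$ depends only on $t,i,\sigma(u)$.

\emph{Visits.} The quantity $Z$ is a sum over paths $\gamma_0=u,\gamma_1,\dots,\gamma_t\in\C_i$ in $W$, with weights $\prod_{j<t}1/d(\gamma_j)$. Normalize the weights to a probability measure, and let $N(v)=\Ind{v=u}+N_0(v)$ be the expected number of visits to $v$. On $\cF_T$, Lemma~\ref{lem:heat} shows that $\gamma_j=v$ has probability
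\[
K^j(u,v)\,\frac{K^{t-j}\Ind{\C_i}(v)}{K^t\Ind{\C_i}(u)}\le CK^j(u,v).
\]
Therefore
\begin{equation}\label{eq:visits}
\max_vN_0(v)\le CV,\qquad \sum_vN_0(v)^2\le CV,
\end{equation}
where the second bound uses $\sum_{1\le j,j'\le t}K^{j+j'}(u,u)\le C\sum_{j\le4T}j\beta(j)\le CV$.

Let $\Omega$ be the event that $Z>0$, that \eqref{eq:visits} holds, that all degrees are at least $d/2$, and that every ball of radius one contains at most $Cm$ nodes. It is translation invariant and contains $\cF_T\cap\{u\in W\}$. So its conditional probability is at least $3/4$, and $z>0$.

\emph{A certificate.} Let $\omega\in\Omega$, and let $\omega'$ differ from it on a set $I\not\ni u$. A path avoiding $I$ is still present in $\omega'$. The degree of a node $v$ on it increases by at most $\sum_{w\in I}A(\omega_v,\omega_w')$. Discard the paths that meet $I$, and use $\prod_j(1+y_j)^{-1}\ge1-\sum_jy_j$ on the others. This gives
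\[
\frac{Z(\omega')}{Z(\omega)}\ge1-\sum_{w\in I}\big(N_0(w)+Y_w\big),\qquad Y_w=\sum_{v\ne w}c_vA(\omega_v,\omega_w'),\quad c_v=\frac{2N(v)}d .
\]
Let $G$ be $\log(Z/z)$ truncated to $[-1/2,1/2]$. Since $\log(1-y)\ge-2y$ for $0\le y\le1/2$, the first hypothesis of Lemma~\ref{lem:entropy} holds with $\alpha^\omega_w=2(N_0(w)+Y_w)\Ind{\omega_w'\ne\omega_w}$.

Now sample $\omega_w'$ afresh, and let $B$ be the ball of radius one around $x_w'$. Given $x_w'$, the indicators in $Y_w$ are independent, have means at most $p$, and vanish outside $B$. By \eqref{eq:visits} and $pm\asymp d$, we have $\max c_v\le CV$ and $p\sum_{v\in B}c_v\le CV$. So tilting by $e^{2Y_w/V}$ has normalizing constant at most $C$, keeps the indicators independent, and multiplies their means by at most $C$. It follows that
\begin{align*}
\E\left[Y_w^2e^{2Y_w/V}\mid x_w'\right]&\le Cp\sum_{v\in B}c_v^2+C\Big(p\sum_{v\in B}c_v\Big)^2\\
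&\le\frac{Cp}d\Big(\frac{\Ind{u\in B}}d+\sum_{v\in B}N_0(v)^2\Big).
\end{align*}
A given node lies in $B$ with probability $(2r)^D$, and $p(2r)^D/d\le2/n$. Hence $\E[Y_w^2e^{2Y_w/V}]\le CV/n$. Together with \eqref{eq:visits}, this verifies the second hypothesis of Lemma~\ref{lem:entropy} with $k=C$.

Finally, both $\Omega\cap\{G\ge0\}$ and $\Omega\cap\{G\le0\}$ have conditional probability at least $1/4$. So $|G_0|\le C\sqrt V$, and the claim follows.
\end{proof}

\subsection{Induction on the horizon}

\begin{lemma}\label{lem:uniform}
There is $c_\eps>0$ such that the following holds. If $T$ is a power of two and $V(T)\le c_\eps/\log n$, then with probability at least $1-n^{-10}$ the event $\cF_T$ holds and all times $t\le T$ are $\eps$-flat.
\end{lemma}

\begin{proof}
The hypothesis implies $T\le n$. Start from $\cF_1=\cG$ and Lemma~\ref{lem:regular}. At each scale $T'=1,2,4,\dots,T$, apply Lemma~\ref{lem:survival} with $s=\eps/2$ and take a union bound over $u,t,i$. On $\cF_{T'}$, outside an event of probability $n^{-20}$, all times up to $2T'$ are $\eps$-flat. Lemma~\ref{lem:double} with $t_0=0$ then gives $\cF_{2T'}$. The accumulated failure probability stays below $n^{-10}$, so Lemma~\ref{lem:survival} applies at every scale.
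\end{proof}

The union bound over nodes costs a logarithm. To remove it, we allow a few exceptional nodes and let the walk average them out.

\begin{lemma}\label{lem:sharp}
Let $D\le3$ and $m\ge\log^5n$. There is $C_\eps'$ such that the following holds. If $T$ is a power of two and $\nu(T)^{-1/4}\ge C_\eps'\log(2+\Lambda)$, then $\cF_T$ holds and $T$ is $2\eps$-flat with probability at least
\[
1-n^{-10}-\exp\big(-c\,\nu(T)^{-1/4}\big).
\]
\end{lemma}

\begin{proof}
Doubling the argument multiplies $\nu$ by a factor in $[\sqrt2,4]$. Let $T_0$ be the largest power of two with $\nu(T_0)\le\log^{-2}n$. Lemma~\ref{lem:uniform} covers $T\le T_0$, and starts the induction otherwise.

Consider a scale $T'$ with $T_0\le T'<T$, and write $\nu=\nu(T')$. Then $\frac14\log^{-2}n\le\nu\le2T'^2/m$, so $T'\ge\log n$ and $dT'\nu\ge1/4$. It follows that
\begin{equation}\label{eq:scale}
V(T')\le C\sqrt\nu,\qquad n\beta(T')\le C\big(1+(r^2T')^{-D/2}\big)\le C(1+\Lambda)^3\nu^{-3}.
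\end{equation}
For the last step, note that $(r^2T')^{-1}=\Lambda^2\xi^2/T'$, and that $\nu\le2(T'/\xi^2)^{2-D/2}$ when $r^2T'\le1$.

Suppose that $\cF_{T'}$ holds and that $T'$ is $\Delta$-flat, with $\Delta\le2\eps$. Let $n_t$ count the pairs $(u,i)$ for which the deviation in Lemma~\ref{lem:survival} at time $t$ exceeds $\nu^{1/8}$. By that lemma, \eqref{eq:scale}, and Markov's inequality,
\begin{equation}\label{eq:few}
\beta(T')\Big(n_{T'}+n_{2T'}+\frac1{T'}\sum_{t=1}^{2T'-1}n_t\Big)\le\nu^{1/8}
\end{equation}
outside an event of probability $C(1+\Lambda)^3\nu^{-4}\exp(-c\nu^{-1/4})$.

Let $g$ be any of the functions
\[
K^{T'}\Ind{\C_+},\qquad K^{T'}\Ind{\C_-},\qquad K^{2T'}\one,\qquad \frac1{2T'}\sum_{t=0}^{2T'-1}K^t\one .
\]
For $t\ge1$, replace each $K^t\Ind{\C_i}(u)$ in $g$ by $\lambda^{-t}z(t,i,\sigma(u))$, truncated at the upper bound $C$ of Lemma~\ref{lem:heat}. This gives a function $\bar g\ge0$ that is constant on each community. By \eqref{eq:few}, $g=\bar g+e+e'$ with $\norm e_\infty\le C\nu^{1/8}$ and $\beta(T')\norm{e'}_1\le C\nu^{1/8}$. Lemma~\ref{lem:heat} now gives
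\[
\|K^{T'}g-K^{T'}\bar g\|_\infty\le C\nu^{1/8},\qquad K^{T'}g\ge c .
\]
As $K^{T'}\bar g$ is $\Delta$-flat, $K^{T'}g$ is $(\Delta+C\nu^{1/8})$-flat. So the time $2T'$ is $(\Delta+C\nu^{1/8})$-flat, and Lemma~\ref{lem:double} with $t_0=T'$ gives $\cF_{2T'}$.

Since $\nu$ grows geometrically, the losses in flatness sum to at most $C\nu(T)^{1/8}$. For large $C_\eps'$ this is at most $\eps$, and the added failure probabilities sum to at most $\exp(-c\nu(T)^{-1/4})\le(1-\delta)/8$. In particular, Lemma~\ref{lem:survival} applies at every scale.
\end{proof}

\subsection{A Harnack inequality}

\begin{lemma}\label{lem:harnack}
If $T$ is diffusive, then on $\cF_T$
\[
|\log f(u)-\log f(v)|\le C\big(1+|u-v|/\sqrt T\big)\qquad\text{for all }u,v\in W .
\]
\end{lemma}

\begin{proof}
Let $\phi=\log(f/h)$ and $j=\lceil\sqrt T\rceil$. Let $B$ be a cube with at most $4j+1\le L$ cells per side, and let $\zeta=(1-\operatorname{dist}(\cdot,B)/\sqrt T)_+$. We evaluate $\ip{h\zeta,(I-K)(h\zeta)}$ in two ways. By \eqref{eq:gs}, it is at most $CmT^{D/2}/T$. By \eqref{eq:gs} with $f$ in place of $h$, it is a sum of nonnegative terms, in which an edge $uv$ inside $B$ contributes
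\[
\frac{4h(u)h(v)}{\lambda d}\sinh^2\frac{\phi(u)-\phi(v)}2\ge\frac cd(\phi(u)-\phi(v))^2 .
\]
So $\cE_B(\phi)\le CmT^{D/2}/T$, and by (G3) the mean square of $\phi-\phi_B$ over $W\cap B$ is at most $C$.

Let $B_u$ be the cube with $2j+1$ cells per side centered at the cell of $u$. Put $\Phi(u)=\phi_{B_u}$ and $\chi=\log f-\Phi$. If $v\in B_u$, then $B_u$ and $B_v$ each fill a constant fraction of one cube $B$ as above, so $|\Phi(u)-\Phi(v)|\le C$. Consequently, for all $u,v$,
\begin{equation}\label{eq:Phi}
|\Phi(u)-\Phi(v)|\le C\Big(1+\frac{|u-v|}{\sqrt T}\Big),\qquad \sum_w\chi(w)^2e^{-2|u-w|/\sqrt T}\le CmT^{D/2}.
\end{equation}
It remains to show that $\chi$ is bounded. The equation $f=K^Tf$ reads
\[
e^{\chi(u)}=\sum_v\pi_u(v)e^{\chi(v)},\qquad \pi_u(v)=K^T(u,v)e^{\Phi(v)-\Phi(u)} .
\]
By \eqref{eq:moment} and \eqref{eq:Phi}, the mass of $\pi_u$ is at most $C$, and the same is true with $-\Phi$ in place of $\Phi$. Since $K^T\one\ge c$, Cauchy--Schwarz shows that the mass is at least $c$. By \eqref{eq:weighted}, \eqref{eq:Phi}, and Cauchy--Schwarz, $\sum_v\pi_u(v)|\chi(v)|\le C$. Jensen's inequality now gives $\chi\ge-C$. If $\chi$ has maximum $x>0$, attained at $u$, split the sum according to whether $\chi(v)\le x/2$. This gives $e^x\le Ce^{x/2}+Ce^x/x$, so $x\le C$.
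\end{proof}

\subsection{Localization and anti-concentration}
In this subsection we assume the hypotheses of Theorem~\ref{th:below}. We use the parameters \eqref{eq:param} and the facts \eqref{eq:vol}--\eqref{eq:mu}, which rest only on the preceding lemmas.

\begin{lemma}\label{lem:test}
On $\cF_T$, let $z\in W$ satisfy $f(z)\ge\Lambda^{-5}$. There is $g\ge0$ on $W$, supported within distance $s$ of $z$, such that $\norm g=1$ and
\[
\ip{g,Pg}\ge\lambda-\frac{C\eta}H,\qquad \max g^2\le\frac C{mT^{D/2}},\qquad \norm{\Ind{\R_+}Pg}^2\ge c .
\]
\end{lemma}

\begin{proof}
Let $s_0=s/\lceil30H\rceil$, so that $s_0/\sqrt T\to\infty$. Let $a_i$ be the squared norm of $f$ restricted to the ball of radius $is_0$ around $z$. By Lemma~\ref{lem:harnack} and \eqref{eq:vol}, $a_1\ge n\Lambda^{-14}$, while every $a_i$ is at most $Cn$. Since $2^{30H}>\Lambda^{20}$, some $1\le i<\lceil30H\rceil$ has $a_{i+1}\le2a_i$.

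Let $\zeta$ equal one up to distance $(i+\frac13)s_0$ from $z$, vanish beyond $(i+\frac23)s_0$, and be linear in between. Put $g=f\zeta/\norm{f\zeta}$, and note that $a_i\le\norm{f\zeta}^2\le2a_i$. By \eqref{eq:gs} with $f$ in place of $h$, and by $Kf=f$,
\[
\ip{f\zeta,(I-K)(f\zeta)}\le\frac9{s_0^2}\sum_{u:\,\zeta(u)>0}\frac{f(u)}{\lambda d}\sum_vA(u,v)f(v)\le\frac{9a_{i+1}}{s_0^2}.
\]
As $s_0^{-2}\asymp\eta/H$, this is the first claim. If $\zeta(u)>0$, Lemma~\ref{lem:harnack} gives $cmT^{D/2}f(u)^2\le a_{i+1}$, which is the second. Finally, every cell meeting the ball of radius $is_0$ contains at least $cm$ nodes $v\in\R_+$. By (G2) and Lemma~\ref{lem:harnack}, each has $Pg(v)$ at least $c$ times the maximum of $g$ on the cell. Summing over these cells gives the third claim.
\end{proof}

\begin{lemma}\label{lem:anti}
Each of the following events has probability $O(1/H)$, uniformly in $u\in\V$.
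\begin{itemize}
\item[$\cA_0$:] Some $z\in W$ at distance more than $5s$ from the peak has $f(z)\ge\Lambda^{-5}$.
\item[$\cA_u$:] The node $u$ is unrevealed, lies at distance at least $\xi H^{45}$ from the peak, and satisfies $|\log(\mu_+(u)/\mu_-(u))|\le H$.
\end{itemize}
\end{lemma}

\begin{proof}
Partition the torus into at most $\Lambda^3$ equal cubes with side between $s$ and $2s$. Fix one of them, $B$, and let $B^k$ be the set of points within distance $ks$ of $B$. Let $J=\lfloor H\rfloor$. Using independent uniform variables $U_v$, define
\[
\R_+^j=\{v\in\C_+:U_v\le\delta-j\eta\Ind{x_v\in B^2}\},\qquad 0\le j\le J .
\]
Configuration $j$ consists of the positions, the graph, $\R_-$, and $\R_+^j$. Denote its objects by $\lambda^j,f^j,\mu_+^j$. Configuration $0$ has the law of the model, $\lambda^j$ is nondecreasing in $j$, and $\mu_-$ does not depend on $j$.

\emph{Step 1: the laws are comparable.} Outside an event of probability $n^{-10}$, the number $N$ of nodes of $\C_+$ in $B^2$ is at most $Cms^D\le C\xi^4H^{30}$. Let $N'$ be the number of these that are revealed. We have $J\eta N\le C\xi^2H^{14}$. So in every configuration, Hoeffding's inequality gives $|N'-\delta N|\le\xi^2H^{16}$ except with probability $2e^{-cH^2}$. When these bounds hold, the log-likelihood ratio between the laws of configurations $j$ and $0$ is
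\[
O\big(J\eta|N'-\delta N|+J^2\eta^2N\big)=O(1).
\]
Hence, for every event $\cB$ and all $j,j'$,
\begin{equation}\label{eq:compare}
\Prob{\text{configuration }j\in\cB}\le C\,\Prob{\text{configuration }j'\in\cB}+O(\Lambda^{-10}).
\end{equation}
By \eqref{eq:FT}, all the configurations are in $\cF_T$ except with probability $O(\Lambda^{-9})$.

Call $j<J$ \emph{active} if the peak of configuration $j$ lies in $B$.

\emph{Step 2: an active index raises the eigenvalue.} Condition on configuration $j$, and suppose that it is in $\cF_T$ and that $j$ is active. Take $g$ from Lemma~\ref{lem:test} at its peak. Then $Pg$ is supported in $B^2$. The nodes of $\R_+^j\cap B^2$ fall in $F=\R_+^j\setminus\R_+^{j+1}$ independently, with probability at least $\eta$. So $X=\norm{\Ind FPg}^2\le1$ is a sum of independent nonnegative terms, each at most $C/(mT^{D/2})$, and $\E X\ge c\eta$. By \eqref{eq:vol}, $\eta mT^{D/2}\ge H^2$. Chernoff's bound gives $X\ge c\eta$ except with probability $e^{-cH^2}$. The test function $g+\Ind FPg$ then yields
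\begin{equation}\label{eq:gain}
\lambda^{j+1}\ge\frac{\ip{g,Pg}+2X}{1+X}\ge\ip{g,Pg}+\frac X2\ge\lambda^j+c\eta .
\end{equation}
We discard an event of probability $O(\Lambda^{-9})$, and assume from now on that all configurations are in $\cF_T$ and that \eqref{eq:gain} holds for every active $j$.

\emph{Step 3: later eigenvectors live near $B$.} Let $j$ be active and $j<j'\le J$. We claim that every $z$ with $f^{j'}(z)\ge\Lambda^{-5}$ lies in $B^3$. Otherwise the function that Lemma~\ref{lem:test} provides for configuration $j'$ at $z$ is supported outside $B^2$. It is then also a test function for configuration $j$. This gives $\lambda^j\ge\lambda^{j'}-C\eta/H$, contradicting \eqref{eq:gain}.

\emph{Step 4: later tails are much smaller.} Let $j$ be active and $j<j'\le J$. Let $u$ be unrevealed and at distance at least $\xi H^{45}/2$ from $B^3$. Write $\lambda,f,K$ for the objects of configuration $j$, and $\lambda',f'$ for those of $j'$. Let $(X_t)$ be the Markov chain with kernel $K(v,w)f(w)/f(v)$, with law $\mathbf P_v$ when started at $v$, and let $\tau$ be its hitting time of $B^3$.

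A node outside $B^3$ has no neighbor in $B^2$, so $P_+f'=\lambda'f'$ at such nodes. Thus $(\lambda/\lambda')^{t\wedge\tau}(f'/f)(X_{t\wedge\tau})$ is a bounded martingale. On $B^3$ we have $f'\le1$, and $f\ge e^{-CH^{18}}$ by Lemma~\ref{lem:harnack}. With $T_1=\lceil\xi^2H^{36}\rceil$, optional stopping and \eqref{eq:gain} give
\[
\frac{f'(u)}{f(u)}\le e^{CH^{18}}\,\mathbf E_ue^{-c\eta\tau}\le e^{CH^{18}}\big(e^{-cH^{19}}+\mathbf P_u(\tau\le T_1)\big).
\]

By \eqref{eq:moment} and Lemma~\ref{lem:harnack}, $\mathbf E_ve^{|X_t-v|/\sqrt T}\le C$ for all $v$ and all $t\le T$. By the Markov property, this expectation is at most $C^{1+T_1/T}\le e^{CH^{52}}$ for $t\le T_1$. If $\tau\le T_1$, then $X_{T_1}$ is at distance at least $\xi H^{45}/4\ge\sqrt TH^{53}/4$ from $u$ or from $X_\tau$. The strong Markov property gives $\mathbf P_u(\tau\le T_1)\le2e^{CH^{52}-H^{53}/4}$. Together with \eqref{eq:mu}, we obtain
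\begin{equation}\label{eq:drop}
\mu_+^{j'}(u)\le e^{-cH^{19}}\mu_+^j(u).
\end{equation}

\emph{Step 5: counting.} Let $\cA$ be $\cA_0$ or $\cA_u$. At most one active index has its configuration in $\cA$. For $\cA_0$, Step 3 rules out all active indices but the first, since every point of $B^3$ is within $5s$ of every point of $B$. For $\cA_u$, two such indices would contradict \eqref{eq:drop}, since $\mu_-$ does not change. Step 3 also shows that if any index is active, then the peak of configuration $J$ lies in $B^3$. Taking expectations and using \eqref{eq:compare} on both sides,
\[
J\,\Prob{\cA,\ \text{peak}\in B}\le C\,\Prob{\text{peak}\in B^3}+O(\Lambda^{-9}).
\]
The sets $B^3$ have bounded overlap. Summing over the at most $\Lambda^3$ cubes gives $J\,\Prob{\cA}\le C$.
\end{proof}

\section{Discussion}\label{sec:disc}
The quasi-stationary classifier needs far less expansion than the SBM provides. In dimensions up to three it works as long as the walk crosses the graph in $o(\sqrt n)$ steps. Beyond that point the data are still informative, since simple voting recovers every label. The failure comes from the infinite horizon, and Theorem~\ref{th:finite} shows that running the power method to convergence can destroy a classifier that was exact after many iterations.

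Our results leave some ranges open. Theorem~\ref{th:below} allows logarithmic degrees, but it requires $nr^D\ge(\log n)^{75}$. We have not optimized this exponent, and the proof does not reach $nr^D\asymp\log n$. In dimension four we do not decide the range from $nr^4\asymp\log n$ to $nr^4\asymp\log^2n$. We also do not determine the best constant $C_0$.

When $nr^4$ converges to a positive constant and $D\le3$, we prove only inconsistency. We conjecture that the error rate then has a nondegenerate limit law, equal to half the volume of the set where the ratio of two normalized ground states leaves the interval $[1/\rho,\rho]$. These should be the ground states of two Anderson Hamiltonians on the torus with correlated white noise potentials.

\end{document}
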